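\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry,babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\newtheorem{example}[thm]{Example}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\artanh}{artanh}

\title{Speeds of Correlation Decay in Ferromagnetic\\
Curie-Weiss Voting Models with Arbitrary Group Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how fast voting margins and correlations decay in the Curie-Weiss model with $M$ groups, non-negative couplings, and no external field. Adding one finite-size term to the mean-field equation yields an equation with a unique positive solution. For all couplings and all group sizes, this solution gives the expected absolute margins up to a factor of order $\sqrt{M}$, an order which cannot be improved, and all pair correlations up to factors depending only on $M$. When $M$ is fixed and all groups grow, we find all limiting distributions of the margins normalised by this solution. They are the ferromagnetic $\varphi^{4}$ measures on $M$ sites and their degenerations. For a fixed coupling matrix, we give a closed formula for the order of each margin. If in addition each group is either bounded or comparable to the whole population $n$, the per capita margins of the large groups are of order $n^{-\alpha}$ with $\alpha\in\{0,1/6,1/4,1/2\}$. The exponent $1/6$ is caused by a small polarised group and lies in the range reported for real elections.
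\end{abstract}

Keywords: probabilistic voting models, Curie-Weiss model, block spin models, correlation inequalities, limit theorems

2020 Mathematics Subject Classification: 60F05, 82B20, 91B12

\section{Introduction}

Consider $n$ voters, divided into $M$ groups of sizes $n_{1},\ldots,n_{M}$, who cast votes $X_{\la i}\in\{-1,1\}$. The voting margin of group $\la$ is $S_{\la}:=\sum_{i=1}^{n_{\la}}X_{\la i}$. For independent voters, the expected per capita margin $\IE(|S_{\la}|/n_{\la})$ is of order $n_{\la}^{-1/2}$. Election data point to a much slower decay $n_{\la}^{-\alpha}$, with $\alpha$ roughly between $0.1$ and $0.2$ \cite{GKB,GKT}.

Toth \cite{Toth} accounts for this with de Finetti voting models. These are mixtures of product measures whose mixing measures contract to the origin at a speed chosen by the modeller. Section 4 of \cite{Toth} compares them with the following model, in which the speed results from the interaction between the voters.

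\begin{defn}\label{def:model}
Let $n_{1},\ldots,n_{M}\in\IN$, let $J$ be a symmetric $M\times M$ matrix, and set $B_{\la\nu}:=J_{\la\nu}/\sqrt{n_{\la}n_{\nu}}$. The \emph{Curie-Weiss model} (CWM) with coupling matrix $J$ gives each voting configuration a probability proportional to
\[
\exp\Big(\frac{1}{2}\sum_{\la,\nu=1}^{M}B_{\la\nu}S_{\la}S_{\nu}\Big).
\]
We call the model \emph{ferromagnetic} if all entries of $J$ are non-negative.
\end{defn}

For positive semi-definite $J$, this is a de Finetti voting model. In \cite{Toth}, the orders $n_{\la}^{-1/2}$, $n_{\la}^{-1/4}$, and $1$ are listed as its possible per capita margins, and the CWM is judged incompatible with the data. However, the framework of that article lets the groups grow at unrelated rates, whereas the limit theorems behind the list \cite{KT} concern couplings $J_{\la\nu}/n$. The two normalisations are comparable only for groups of comparable size. This raises the question we study: \emph{which speeds of correlation decay does the CWM produce when the group sizes are arbitrary?}

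We answer this question for all ferromagnetic models. The answer is expressed through a mean-field equation with one additional term. Its solution controls the margins (Theorem \ref{thm:margins}) and the correlations (Theorem \ref{thm:corr}) in every finite model, with constants that depend only on $M$. For fixed $M$ and growing groups, it also determines the limiting distribution, however the couplings vary with the population (Theorem \ref{thm:limit}). For fixed $J$, we solve the equation up to constant factors (Theorem \ref{thm:speeds}). It turns out that a fixed positive definite $J$ can produce margins in the empirical range in all groups but one, the exception being a vanishing fraction of the population.

Limit theorems for fixed couplings and converging group proportions were proved by Fedele and Contucci \cite{FC}, Kn\"opfel et al.\ \cite{KLSS}, and Kirsch and Toth \cite{KT}. These articles treat the temperature regimes separately and, unlike ours, allow some negative couplings. The closest work on couplings that vary with $n$ is by Lammers and L\"owe \cite{LL} and by Bianchi, Jacquier, and Sfragara \cite{BJS}. They find the threshold at which two symmetric low temperature groups align when joined through a small third group or by a vanishing coupling. Ellis, Machta, and Otto \cite{EMO} study the expected absolute magnetisation of a single-group mean-field model near criticality. Brennecke and von Soosten \cite{BS} prove mean-field equations with an additive error for general finite ferromagnets. We need multiplicative errors, since the quantities we estimate tend to $0$. Simon and Griffiths \cite{SG} obtained $\varphi^{4}$ measures as limits of block Ising models, and Theorem \ref{thm:limit} is a converse of their construction for a fixed number of blocks. We know of no earlier two-sided estimates or limit theorems that cover all ferromagnetic couplings and all ratios of the group sizes. Techniques taken from elsewhere are credited where we use them.

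Section \ref{sec:results} states the results, and Section \ref{sec:proofs} proves them. Section \ref{sec:examples} applies them to specific voting models, and Section \ref{sec:conclusion} concludes.

\section{Results}\label{sec:results}

All models from here on are ferromagnetic. We do not assume that $J$ is positive semi-definite.

\begin{notation}
We write $\theta:=\artanh$. For non-negative quantities, $a\lesssim b$ means $a\leq Cb$ for a constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. We say in each case what the constants depend on. The standard basis vectors of $\IR^{M}$ are $e_{1},\ldots,e_{M}$.
\end{notation}

\begin{lem}\label{lem:equation}
The system
\begin{equation}\label{eq:MF}
\theta(m_{\la})=\sum_{\nu=1}^{M}J_{\la\nu}\sqrt{\frac{n_{\nu}}{n_{\la}}}\,m_{\nu}+\frac{1}{n_{\la}m_{\la}},\qquad\la=1,\ldots,M,
\end{equation}
has exactly one solution $m\in(0,1)^{M}$.
\end{lem}

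Without its last term, (\ref{eq:MF}) is the usual mean-field equation, which has only the zero solution at high and critical temperature. The last term acts as an external field whose energy is $1$ when the margin is $n_{\la}m_{\la}$.

\begin{defn}
With $m$ as in Lemma \ref{lem:equation}, we set
\[
s_{\la}:=n_{\la}m_{\la},\qquad R_{\la}:=\frac{S_{\la}}{s_{\la}},\qquad g_{\la}:=n_{\la}m_{\la}^{4},\qquad K_{\la\nu}:=B_{\la\nu}s_{\la}s_{\nu}.
\]
We call $R=(R_{1},\ldots,R_{M})$ the \emph{normalised margins} and $K_{\la\nu}$ the \emph{effective couplings}.
\end{defn}

\begin{thm}\label{thm:margins}
In every ferromagnetic CWM and for every group $\la$,
\[
\frac{m_{\la}}{6\sqrt{M}}\leq\IE\left(\frac{|S_{\la}|}{n_{\la}}\right)\leq2m_{\la}.
\]
Moreover, $\IE\cosh R_{\la}\leq e$ and $\IE R_{\la}^{2}\geq1/(12M)$.
\end{thm}

Example \ref{exa:sharp} shows that the order $\sqrt{M}$ cannot be improved.

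We turn to correlations. Let $\chi_{\la}$ be the sign of $S_{\la}$, with ties broken by independent fair coins. In a two-tier voting system, this is the council vote of group $\la$. For $\la\neq\nu$, set
\[
W_{\la\nu}:=\max_{\gamma}\prod_{j=1}^{\ell}\min\left\{ 1,K_{\gamma_{j-1}\gamma_{j}}\right\} ,
\]
where $\gamma$ ranges over all sequences $\la=\gamma_{0},\ldots,\gamma_{\ell}=\nu$ of distinct groups.

\begin{thm}\label{thm:corr}
In every ferromagnetic CWM, the following estimates hold with constants depending only on $M$.
\begin{enumerate}
\item If $\la\neq\nu$, then $\IE(X_{\la1}X_{\nu1})\asymp m_{\la}m_{\nu}W_{\la\nu}$ and $\IE(\chi_{\la}\chi_{\nu})\asymp W_{\la\nu}$.
\item If $n_{\la}\geq2$, then $\IE(X_{\la1}X_{\la2})\asymp\min\left\{ 1,B_{\la\la}+(Bs)_{\la}^{2}\right\} $.
\end{enumerate}
\end{thm}

In a de Finetti voting model, $\IE(X_{\la1}X_{\la2})$ is the second moment of the random bias of group $\la$ (see \cite[Section 2]{Toth}). So for positive semi-definite $J$, statement 2 gives the mean square speed at which each coordinate of the de Finetti measure contracts.

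For the limit theorem, we need a family of measures on $\IR^{M}$.

\begin{defn}\label{def:limit}
Let $\bar{g}_{\la}\in[0,\infty]$ and, for $\la\neq\nu$, $\bar{K}_{\la\nu}=\bar{K}_{\nu\la}\in[0,\infty]$. A \emph{cluster} is a connected component of the graph on $\{1,\ldots,M\}$ whose edges are the pairs with $\bar{K}_{\la\nu}=\infty$. Write $[\la]$ for the cluster of $\la$, and set $G_{A}:=\sum_{\la\in A}\bar{g}_{\la}$ for each cluster $A$. For real vectors $t=(t_{A})$ indexed by the clusters, define
\[
U(t):=\frac{1}{2}\sum_{\la}t_{[\la]}^{2}+\sum_{A:\,G_{A}<\infty}\frac{G_{A}}{12}\left(t_{A}^{2}-1\right)^{2}+\frac{1}{2}\sum_{\substack{\la<\nu\\{}[\la]\neq[\nu]}}\bar{K}_{\la\nu}\left(t_{[\la]}-t_{[\nu]}\right)^{2}.
\]
Let $\omega_{A}$ be the Lebesgue measure if $G_{A}<\infty$ and $\delta_{-1}+\delta_{1}$ if $G_{A}=\infty$. Let $T$ have a distribution proportional to $e^{-U(t)}\prod_{A}\omega_{A}(\textup{d}t_{A})$. We denote by $\mu_{\bar{g},\bar{K}}$ the distribution of $(T_{[1]},\ldots,T_{[M]})$.
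\end{defn}

For finite parameters, this is a $\varphi^{4}$ measure on $M$ sites. It is normal if all $\bar{g}_{\la}$ vanish, and it is an Ising measure on $\{-1,1\}^{M}$ if all $\bar{g}_{\la}$ are infinite.

\begin{thm}\label{thm:limit}
Fix $M$, and consider any sequence of ferromagnetic CWMs with $\min_{\la}n_{\la}\to\infty$. The coupling matrix may vary along the sequence. If $g_{\la}\to\bar{g}_{\la}$ for all $\la$ and $K_{\la\nu}\to\bar{K}_{\la\nu}$ for all $\la\neq\nu$, with limits in $[0,\infty]$, then
\[
\left(\frac{S_{1}}{n_{1}m_{1}},\ldots,\frac{S_{M}}{n_{M}m_{M}}\right)\xrightarrow{\ \textup{d}\ }\mu_{\bar{g},\bar{K}},
\]
and all moments converge. Every pair $(\bar{g},\bar{K})$ arises from such a sequence with positive definite coupling matrices.
\end{thm}

The parameters always converge along a subsequence, so the theorem lists all limit points of the distribution of $R$.

Now we fix $J$. Two distinct groups are \emph{neighbours} if $J_{\la\nu}>0$, and connectedness refers to this relation. For a set $A$ of groups, let $\rho(A)$ be the largest eigenvalue of $J_{A}:=(J_{\la\nu})_{\la,\nu\in A}$.

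\begin{defn}
The \emph{critical scale} $c_{\la}$ and the \emph{polarisation scale} $p_{\la}$ of group $\la$ are
\[
c_{\la}:=\max_{A:\,\rho(A)\geq1}\ \min_{\nu\in A}n_{\nu},\qquad p_{\la}:=\max_{A:\,\rho(A)>1}\ \min_{\nu\in A}n_{\nu}.
\]
Here $A$ ranges over the connected sets containing $\la$, and an empty maximum is $0$.
\end{defn}

Note that $0\leq p_{\la}\leq c_{\la}\leq n_{\la}$.

\begin{thm}\label{thm:speeds}
Fix a symmetric matrix $J$ with non-negative entries. For all group sizes and all $\la$, with constants depending only on $J$,
\[
\IE\left(\frac{|S_{\la}|}{n_{\la}}\right)\asymp m_{\la}\asymp\frac{1+c_{\la}^{1/4}+c_{\la}^{1/3}p_{\la}^{1/6}}{\sqrt{n_{\la}}}.
\]
If $\la\neq\nu$ lie in the same connected component, then $\IE(X_{\la1}X_{\nu1})\asymp m_{\la}m_{\nu}$.
\end{thm}

\begin{cor}\label{cor:speeds}
Fix $J$ as in Theorem \ref{thm:speeds}, and let $n\to\infty$.
\begin{enumerate}
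\item Suppose each group size is either bounded or of order $n$. Then every group of order $n$ has $\IE(|S_{\la}|/n_{\la})\asymp n^{-\alpha_{\la}}$ with $\alpha_{\la}\in\{0,1/6,1/4,1/2\}$.
\item If $n_{\la}^{1/4}\,\IE(|S_{\la}|/n_{\la})\to\infty$, then the smallest group in the connected component of $\la$ has an expected per capita margin of order $1$.
\item If the set of all groups is connected, the largest eigenvalue of $J$ exceeds $1$, and $\min_{\la}n_{\la}\to\infty$, then $R$ converges in distribution to $\frac{1}{2}\left(\delta_{(1,\ldots,1)}+\delta_{(-1,\ldots,-1)}\right)$.
\end{enumerate}
\end{cor}

By statement 2, a fixed ferromagnetic $J$ can reach the empirical range only if some group stays polarised. Example \ref{exa:elite} shows that this group may be very small.

\section{Proofs}\label{sec:proofs}

We use four classical inequalities. They hold for every measure on $\{-1,1\}^{N}$ proportional to $\exp(\sum_{i<j}I_{ij}X_{i}X_{j})$ with all $I_{ij}\geq0$, and hence for every ferromagnetic CWM.
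\begin{itemize}
\item \emph{Griffiths} \cite[Section 3.6]{FV}. If $F$ and $G$ are polynomials in the spins with non-negative coefficients, then $\IE F\geq0$ and $\IE(FG)\geq\IE F\,\IE G$. In particular, $\IE F$ is non-decreasing in each $I_{ij}$.
\item \emph{FKG} \cite[Section 3.6]{FV}. Increasing functions of the spins have non-negative covariance.
\item \emph{Lebowitz} \cite{Leb}. If $F$ and $G$ are linear forms in the spins with non-negative coefficients, then $\IE(G^{3}F)\leq3\,\IE(G^{2})\,\IE(GF)$.
\item \emph{Path bounds.} With $\gamma$ ranging over the self-avoiding paths from $i$ to $j\neq i$,
\begin{equation}\label{eq:paths}
\max_{\gamma}\prod_{\{k,l\}\in\gamma}\tanh I_{kl}\leq\IE(X_{i}X_{j})\leq\sum_{\gamma}\prod_{\{k,l\}\in\gamma}\tanh I_{kl}.
\end{equation}
The lower bound follows from Griffiths' inequalities by deleting all couplings outside $\gamma$. The upper bound is due to Fisher \cite{Fisher}.
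\end{itemize}

\subsection{Proof of Lemma \ref{lem:equation}}

In terms of $s$, the system (\ref{eq:MF}) reads
\begin{equation}\label{eq:MFs}
\theta(s_{\la}/n_{\la})=(Bs)_{\la}+1/s_{\la}.
\end{equation}
This is the equation for a critical point of
\[
\frac{1}{2}s^{T}Bs+\sum_{\la}\Big(\ln s_{\la}-\int_{0}^{s_{\la}}\theta(u/n_{\la})\,\textup{d}u\Big).
\]
The function is continuous on $\prod_{\la}(0,n_{\la}]$ and tends to $-\infty$ as any coordinate tends to $0$, so it attains its maximum. Its partial derivative in $s_{\la}$ tends to $-\infty$ as $s_{\la}\to n_{\la}$, so the maximiser is an interior point. Uniqueness follows from the next lemma.

\begin{lem}\label{lem:comparison}
Let $s\in\prod_{\la}(0,n_{\la})$ solve (\ref{eq:MFs}). Let $z\in(0,\infty)^{M}$ satisfy $\theta(z_{\la}/n_{\la})\geq(Bz)_{\la}+1/z_{\la}$ for every $\la$ with $z_{\la}<n_{\la}$. Then $s\leq z$ componentwise.
\end{lem}

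\begin{proof}
Suppose $t:=\max_{\nu}s_{\nu}/z_{\nu}>1$, with the maximum attained at $\la$. Then $z_{\la}<n_{\la}$. As $\theta(u)/u$ is increasing on $(0,1)$,
\[
\theta(s_{\la}/n_{\la})\geq t\,\theta(z_{\la}/n_{\la})\geq t(Bz)_{\la}+t/z_{\la}>(Bs)_{\la}+1/s_{\la},
\]
a contradiction.
\end{proof}

We record three consequences of (\ref{eq:MFs}). First,
\begin{equation}\label{eq:s_lower}
s_{\la}\geq\sqrt{n_{\la}}/2,\qquad\text{and}\qquad s_{\la}>1\ \text{ if }n_{\la}\geq2.
\end{equation}
The first bound is clear if $m_{\la}>1/2$. Otherwise, it follows from $2m_{\la}\geq\theta(m_{\la})\geq1/s_{\la}$. The second bound holds because $\theta(1/2)<1$. Next, multiplying (\ref{eq:MFs}) by $s_{\la}$ gives
\begin{equation}\label{eq:rowsum}
\sum_{\nu=1}^{M}K_{\la\nu}=s_{\la}\theta(m_{\la})-1.
\end{equation}
Finally, set $(Ly)_{\la}:=\sum_{\nu\neq\la}K_{\la\nu}(y_{\la}-y_{\nu})$. For $k\in\IR^{M}$ and $y_{\nu}:=k_{\nu}/s_{\nu}$, (\ref{eq:rowsum}) yields
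\begin{equation}\label{eq:field}
s_{\la}(Bk)_{\la}=s_{\la}\theta(m_{\la})y_{\la}-y_{\la}-(Ly)_{\la}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:margins}}

\subsubsection{Upper bounds}

We use the expansion behind the mean-field upper bound on the magnetisation (see Thompson \cite{Thompson} and Pearce \cite{Pearce}). Fix $\la$ and $0\leq h\leq1/s_{\la}$, and let $\IP^{h}$ be the probability measure proportional to $e^{hS_{\la}}\IP$. Set $Y_{\nu i}:=m_{\nu}-X_{\nu i}$ and $V_{\nu}:=\sum_{i}Y_{\nu i}=s_{\nu}-S_{\nu}$. By (\ref{eq:MFs}),
\[
\frac{1}{2}S^{T}BS+hS_{\la}=\sum_{\nu}\theta(m_{\nu})S_{\nu}+\Big(\frac{1}{2}V^{T}BV+\sum_{\nu}\frac{V_{\nu}}{s_{\nu}}-hV_{\la}\Big)+\text{const}.
\]
The bracket is a polynomial in the $Y_{\nu i}$ with non-negative coefficients. Up to normalisation, its exponential is the density of $\IP^{h}$ with respect to the product measure under which each $X_{\nu i}$ has mean $m_{\nu}$. Under that product measure, the $j$-th moment of $Y_{\nu i}$ is
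\[
\frac{1-m_{\nu}^{2}}{2}\left((1+m_{\nu})^{j-1}-(m_{\nu}-1)^{j-1}\right)\geq0,\qquad j\geq1.
\]
Expanding the exponential therefore gives $\IE^{h}V_{\la}\geq0$, that is, $\frac{\textup{d}}{\textup{d}h}\ln\IE e^{hS_{\la}}\leq s_{\la}$. We integrate over $h\in[0,1/s_{\la}]$ and use the symmetry of $S_{\la}$ to obtain $\IE\cosh R_{\la}\leq e$. Hence $\IE R_{\la}^{2}\leq2(e-1)<4$ and $\IE|R_{\la}|\leq2$.

\subsubsection{Lower bounds}

We will build a vector $z$ as in Lemma \ref{lem:comparison} from the covariance matrix of $S$. Write $\sigma_{\la}^{2}:=\IE S_{\la}^{2}$. For a given group $\la$, set
\[
b:=B_{\la\la},\qquad H_{i}:=(BS)_{\la}-bX_{\la i},\qquad\eta:=\IE H_{1}^{2}.
\]
The local field $H_{i}$ is a linear form with non-negative coefficients in the votes other than $X_{\la i}$. The conditional expectation of $X_{\la i}$ given these votes is $\tanh H_{i}$.

\begin{lem}\label{lem:field}
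If $n_{\la}\geq2$, then
\[
\max\left\{ \tanh b,\ \min\left\{ \eta/2,1/8\right\} \right\} \leq\IE(X_{\la1}X_{\la2})\leq\eta+2b.
\]
\end{lem}

\begin{proof}
The lower bound $\tanh b$ is a case of (\ref{eq:paths}). We have $\IE(X_{\la1}X_{\la2})=\IE(X_{\la1}\tanh H_{2})$ and $\IE(X_{\la1}\tanh H_{1})=\IE\tanh^{2}H_{1}$. Since $H_{2}-H_{1}=b(X_{\la1}-X_{\la2})$, the variable $X_{\la1}(\tanh H_{2}-\tanh H_{1})$ takes values in $[0,2b]$. Thus
\[
\IE\tanh^{2}H_{1}\leq\IE(X_{\la1}X_{\la2})\leq\IE\tanh^{2}H_{1}+2b\leq\eta+2b.
\]
Choose $t\in(0,1]$ with $t^{2}\eta=\min\{\eta,1/4\}$. The bound $\tanh^{2}u\geq u^{2}-2u^{4}/3$ and the Lebowitz inequality give
\[
\IE\tanh^{2}H_{1}\geq\IE\tanh^{2}(tH_{1})\geq t^{2}\eta-2t^{4}\eta^{2}\geq t^{2}\eta/2.\qedhere
\]
\end{proof}

The next lemma combines the conditional expectation of one vote with the Lebowitz inequality. For $\varphi^{4}$ fields, this kind of argument is familiar from \cite{BFS}.

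\begin{lem}\label{lem:response}
Let $w\in[0,\infty)^{M}$, $F:=\sum_{\nu}w_{\nu}S_{\nu}$, and $z_{\nu}:=\IE(S_{\nu}F)$. Then
\[
\frac{z_{\la}}{n_{\la}}\geq(1-\eta)\Big(w_{\la}+(Bz)_{\la}-b\,\frac{z_{\la}}{n_{\la}}\Big).
\]
\end{lem}

\begin{proof}
By exchangeability, $z_{\la}/n_{\la}=\IE(X_{\la1}F)$. The variable $X_{\la1}-\tanh H_{1}$ is orthogonal to all other votes, so
\[
\IE(X_{\la1}F)=w_{\la}\left(1-\IE\tanh^{2}H_{1}\right)+\IE(F\tanh H_{1}).
\]
The first summand is at least $(1-\eta)w_{\la}$. The function $u\mapsto\tanh u-u+u^{3}/3$ is increasing, and $\IE F=0$. The FKG and Lebowitz inequalities therefore give
\[
\IE(F\tanh H_{1})\geq\IE(FH_{1})-\frac{1}{3}\IE(FH_{1}^{3})\geq(1-\eta)\,\IE(FH_{1}).
\]
Finally, $\IE(FH_{1})=(Bz)_{\la}-bz_{\la}/n_{\la}$.
\end{proof}

We choose $w$ by symmetric matrix scaling (cf.\ \cite{MO}). The covariance matrix $\Sigma$ of $S$ is positive definite, so $\frac{1}{2}w^{T}\Sigma w-\sum_{\nu}\ln w_{\nu}$ has a minimiser $w\in(0,\infty)^{M}$. At this point, $z=\Sigma w$ satisfies $w_{\nu}z_{\nu}=1$ for all $\nu$, and hence $\IE F^{2}=M$. The entries of $\Sigma$ are non-negative, so $z_{\la}\geq\sigma_{\la}^{2}w_{\la}=\sigma_{\la}^{2}/z_{\la}$. Together with the Cauchy-Schwarz inequality, this shows
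\begin{equation}\label{eq:z}
\sigma_{\la}\leq z_{\la}\leq\sqrt{M}\,\sigma_{\la}.
\end{equation}

We claim that $z':=\sqrt{12}\,z$ satisfies the hypothesis of Lemma \ref{lem:comparison}. Let $z'_{\la}<n_{\la}$ and set $a:=z_{\la}/n_{\la}$. Then
\[
\frac{1}{12}>a^{2}\geq\frac{\sigma_{\la}^{2}}{n_{\la}^{2}}\geq\frac{1}{n_{\la}}.
\]
In particular, $n_{\la}\geq2$ and $\IE(X_{\la1}X_{\la2})\leq\sigma_{\la}^{2}/n_{\la}^{2}\leq a^{2}<1/8$. Lemma \ref{lem:field} gives $\eta\leq2a^{2}$ and $b\leq\theta(a^{2})\leq4a^{2}/3$. It follows that $0<1/(1-\eta)\leq1+8a^{2}/3$, and Lemma \ref{lem:response} yields
\[
(Bz)_{\la}+\frac{1}{z_{\la}}\leq\frac{a}{1-\eta}+ba\leq a+4a^{3}.
\]
Using $\theta(u)\geq u+u^{3}/3$, we obtain the claim:
\[
\theta(z'_{\la}/n_{\la})\geq\sqrt{12}\left(a+4a^{3}\right)\geq(Bz')_{\la}+1/z'_{\la}.
\]
By Lemma \ref{lem:comparison} and (\ref{eq:z}), $s_{\la}\leq\sqrt{12M}\,\sigma_{\la}$, which is the bound $\IE R_{\la}^{2}\geq1/(12M)$. The H\"older and Lebowitz inequalities give $\sigma_{\la}^{2}\leq(\IE|S_{\la}|)^{2/3}(3\sigma_{\la}^{4})^{1/3}$. Hence $\IE|S_{\la}|\geq\sigma_{\la}/\sqrt{3}\geq s_{\la}/(6\sqrt{M})$, and Theorem \ref{thm:margins} is proved.

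\subsection{Proof of Theorem \ref{thm:corr}}

In this subsection, constants depend only on $M$. Write $|S|:=(|S_{1}|,\ldots,|S_{M}|)$. Conditionally on $|S|$, the council votes form an Ising model on $M$ sites with couplings $K_{\la\nu}|R_{\la}R_{\nu}|$. For $K,u,v\geq0$, we have
\[
\tanh(1)\min\{1,K\}\min\{1,u\}\min\{1,v\}\leq\tanh(Kuv)\leq\min\{1,K\}\max\{1,u\}\max\{1,v\}.
\]
Each inner site of a self-avoiding path lies on two of its edges, and each endpoint lies on one. Set $\Pi_{-}:=\prod_{\kappa}\min\{1,R_{\kappa}^{2}\}$ and $\Pi_{+}:=\prod_{\kappa}\max\{1,R_{\kappa}^{2}\}$. By (\ref{eq:paths}), for $Z=\chi_{\la}\chi_{\nu}$ as well as for $Z=R_{\la}R_{\nu}$,
\[
W_{\la\nu}\Pi_{-}\lesssim\IE\left(Z\,\big|\,|S|\right)\lesssim W_{\la\nu}\Pi_{+}.
\]
Theorem \ref{thm:margins} and H\"older's inequality give $\IE\Pi_{+}\leq\IE\Pi_{+}^{2}\lesssim1$. Since $\prod_{\kappa}R_{\kappa}^{2}=\Pi_{-}\Pi_{+}$ and $\Pi_{-}\leq1$, Theorem \ref{thm:margins} and the Griffiths and Cauchy-Schwarz inequalities give
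\[
(12M)^{-2M}\leq\Big(\IE\prod_{\kappa}R_{\kappa}^{2}\Big)^{2}\leq\IE\Pi_{-}\,\IE\Pi_{+}^{2}.
\]
So $\IE\Pi_{-}\gtrsim1$, and $\IE Z\asymp W_{\la\nu}$. Statement 1 follows, because $\IE(X_{\la1}X_{\nu1})=m_{\la}m_{\nu}\IE(R_{\la}R_{\nu})$.

For statement 2, by Lemma \ref{lem:field} it suffices to show $\eta\asymp(Bs)_{\la}^{2}$. We have
\[
H_{1}=\sum_{\nu\neq\la}B_{\la\nu}S_{\nu}+b\,(S_{\la}-X_{\la1}).
\]
The $L^{2}$ norm of $S_{\la}-X_{\la1}$ is at most $\sigma_{\la}$ by Griffiths' inequalities. It is at least $\sigma_{\la}/2$, because the identically distributed variables $S_{\la}-X_{\la i}$ have the average $(1-1/n_{\la})S_{\la}$. The summands of $H_{1}$ have non-negative covariances, so
\[
\frac{1}{4}\sum_{\nu}B_{\la\nu}^{2}\sigma_{\nu}^{2}\leq\eta\leq\Big(\sum_{\nu}B_{\la\nu}\sigma_{\nu}\Big)^{2}.
\]
The claim follows from $\sigma_{\nu}\asymp s_{\nu}$.

\subsection{Proof of Theorem \ref{thm:limit}}

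Set $P(k):=\IP(S=k)$. If $k$ and $k\pm2e_{\la}$ are possible values of $S$, computing the ratio of the binomial coefficients gives
\begin{equation}\label{eq:ratio}
\frac{P(k\pm2e_{\la})}{P(k)}=\exp\left(\pm2\Big((Bk)_{\la}-\theta\Big(\frac{k_{\la}\pm1}{n_{\la}+1}\Big)\Big)+2B_{\la\la}\right).
\end{equation}
The smallest group may grow arbitrarily slowly, so we cannot afford errors that grow with the size of the largest one. The following bounds are free of such errors.

\begin{lem}\label{lem:energy}
Suppose all $n_{\la}\geq2$. With constants depending only on $M$, we have for all $\la\neq\nu$ and all integers $0\leq j<s_{\la}$
\[
K_{\la\nu}\,\IE(R_{\la}-R_{\nu})^{2}\lesssim1,\qquad g_{\la}\,\IE\left(\min\{1,|R_{\la}|\}\,(|R_{\la}|-1)^{2}\right)\lesssim1,\qquad\IP(|S_{\la}|=j)\lesssim\frac{1}{s_{\la}-j}.
\]
\end{lem}

\begin{proof}
For each $\la$, choose an integer $j_{\la}\in[0,s_{\la})$ of the same parity as $n_{\la}$. This is possible by (\ref{eq:s_lower}). Let $Q$ be the set of possible values $k$ of $S$ with $k_{\la}\geq j_{\la}$ for all $\la$. For $k\in Q$, set $y_{\la}:=k_{\la}/s_{\la}$ and $d_{\la}:=k_{\la}-s_{\la}$. If $d_{\la}\neq0$, we take one step towards $s_{\la}$ and define
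\[
k^{\la}:=k-2\operatorname{sgn}(d_{\la})e_{\la}\in Q,\qquad a_{\la}:=\frac{k_{\la}-\operatorname{sgn}(d_{\la})}{n_{\la}+1}\in[0,1).
\]
Terms with a factor $d_{\la}=0$ are understood to vanish. By (\ref{eq:ratio}), $B_{\la\la}\geq0$, and $e^{u}-1\geq u$,
\[
2P(k)\,d_{\la}\left(\theta(a_{\la})-(Bk)_{\la}\right)\leq|d_{\la}|\left(P(k^{\la})-P(k)\right).
\]
We sum the right hand side over $k\in Q$ and collect the terms containing a given $P(k)$. Its coefficient is at most $(d_{\la}+2)_{+}+(2-d_{\la})_{+}-|d_{\la}|\leq4$. If $k_{\la}=j_{\la}$, the second summand is absent, and the coefficient is at most $2-(s_{\la}-j_{\la})$. Summing also over $\la$, we find
\begin{equation}\label{eq:virial}
\sum_{k\in Q}P(k)\sum_{\la}d_{\la}\left(\theta(a_{\la})-(Bk)_{\la}\right)+\frac{1}{2}\sum_{\la}(s_{\la}-j_{\la})\,\IP(S\in Q,S_{\la}=j_{\la})\leq2M.
\end{equation}
By (\ref{eq:field}), the inner sum in the first term equals
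\begin{equation}\label{eq:inner}
\sum_{\la}d_{\la}\left(\theta(a_{\la})-y_{\la}\theta(m_{\la})\right)+\sum_{\la}y_{\la}(y_{\la}-1)+\sum_{\la<\nu}K_{\la\nu}(y_{\la}-y_{\nu})^{2}.
\end{equation}
We bound the terms of the first sum from below, dropping the index $\la$. We use $\theta'(u)\leq1/(1-u)$ and the convexity of $\theta$ on $[0,1)$.

If $y>1$, then $a\geq ym-2/n$. The tangent of $\theta$ at $m$ gives
\[
\theta(a)-y\theta(m)\geq(y-1)\left(m\theta'(m)-\theta(m)\right)-2\theta'(m)/n.
\]
The power series of $\theta$ shows $m\theta'(m)-\theta(m)\geq2m^{3}/3$, and we have $d\leq n(1-m)$. Hence
\[
d\left(\theta(a)-y\theta(m)\right)\geq\frac{2}{3}g(y-1)^{2}-2.
\]
If $y<1$, then $a-ym=(1-a)/n$, so $\theta(a)\leq\theta(ym)+1/n$. The power series shows $y\theta(m)-\theta(ym)\geq m^{3}(y-y^{3})/3$, and we have $|d|\leq n$. Hence
\[
d\left(\theta(a)-y\theta(m)\right)\geq\frac{1}{3}gy(1-y)^{2}-1.
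\]
Since $y(y-1)\geq-1/4$, the expression (\ref{eq:inner}) is at least $\mathcal{E}(y)-3M$, where
\[
\mathcal{E}(y):=\frac{1}{3}\sum_{\la}g_{\la}\min\{1,y_{\la}\}(y_{\la}-1)^{2}+\sum_{\la<\nu}K_{\la\nu}(y_{\la}-y_{\nu})^{2}\geq0.
\]
Thus (\ref{eq:virial}) implies
\begin{equation}\label{eq:virial2}
\sum_{k\in Q}P(k)\,\mathcal{E}(y)+\frac{1}{2}\sum_{\la}(s_{\la}-j_{\la})\,\IP(S\in Q,S_{\la}=j_{\la})\leq5M.
\end{equation}

As $B$ has non-negative entries, $\IP(|S|=k)\leq2^{M}P(k)$ for all $k\geq0$. Take $j_{\la}=j$ and $j_{\nu}\in\{0,1\}$ for $\nu\neq\la$. Then (\ref{eq:virial2}) gives the third claim, which is trivial if $j$ has the wrong parity. Taking all $j_{\nu}\in\{0,1\}$ gives $\IE\,\mathcal{E}(|R|)\leq5M2^{M}$. This proves the second claim and $K_{\la\nu}\IE(|R_{\la}|-|R_{\nu}|)^{2}\lesssim1$.

It remains to account for the signs. We have
\[
(R_{\la}-R_{\nu})^{2}=(|R_{\la}|-|R_{\nu}|)^{2}+2|R_{\la}R_{\nu}|\,(1-\chi_{\la}\chi_{\nu}).
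\]
Set $u:=K_{\la\nu}|R_{\la}R_{\nu}|$. By (\ref{eq:paths}), $\IE(\chi_{\la}\chi_{\nu}\,|\,|S|)\geq\tanh u$. The first claim now follows from $2u(1-\tanh u)\leq4ue^{-2u}\leq1$.
\end{proof}

By Theorem \ref{thm:margins}, the distributions of $R$ are tight, and all polynomials in $R$ are uniformly integrable. So it suffices to identify the limit $\bar{R}$ of any subsequence that converges in distribution.

By Lemma \ref{lem:energy}, $\bar{R}$ is constant on each cluster, so $\bar{R}_{\la}=T_{[\la]}$ for a random vector $T$. The lemma also gives $\IP(|R_{\la}|<\delta)\lesssim\delta+1/s_{\la}$ for $0<\delta\leq1/2$. Since $s_{\la}\to\infty$ by (\ref{eq:s_lower}), no $T_{A}$ has an atom at $0$. If $G_{A}=\infty$, the second bound of the lemma therefore forces $T_{A}\in\{-1,1\}$.

Let $\pi$ be the locally finite measure $e^{U(t)}\,\IP(T\in\textup{d}t)$. We show that $\pi$ is invariant under the reflection of $t_{A}$ if $G_{A}=\infty$ and under translations of $t_{A}$ if $G_{A}<\infty$. It then follows that $\pi$ is a multiple of $\prod_{A}\omega_{A}$, as claimed. Below, $f$ is a smooth function on $\IR^{M}$ with compact support. Every such function of $t$ is the restriction of one of these $f$ to the vectors that are constant on clusters.

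\subsubsection{Clusters with $G_{A}=\infty$}

Let $\Phi$ change the signs of the coordinates belonging to $A$. By Definition \ref{def:model},
\[
\IE f(\Phi R)=\IE\Big(f(R)\exp\Big(-2\sum_{\la\in A,\,\nu\notin A}K_{\la\nu}R_{\la}R_{\nu}\Big)\Big).
\]
The effective couplings in this formula have finite limits. Passing to the limit, we obtain
\[
\IE\varphi(\Phi T)=\IE\big(\varphi(T)\,e^{U(T)-U(\Phi T)}\big)
\]
for all smooth $\varphi$ with compact support. Replacing $\varphi(t)$ by $\varphi(t)e^{U(\Phi t)}$ shows that $\pi$ is invariant under $\Phi$.

\subsubsection{Clusters with $G_{A}<\infty$}

We derive a Stein identity, as is done for a single group in \cite{CS}. Constants may now depend on $f$ and on the sequence of models. Let $\la\in A$. Then $g_{\la}$ is bounded, so $m_{\la}\to0$. Set $D:=\theta(m_{\la}R_{\la})-(BS)_{\la}$ on the event that $R$ lies in the support of $f$. By (\ref{eq:MFs}), $(Bs)_{\la}\leq\theta(m_{\la})$. Hence $D=O(m_{\la})$ and $B_{\la\la}=O(1/n_{\la})$.

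We shift the summation index and apply (\ref{eq:ratio}). Eventually no boundary terms occur, since $s_{\la}=o(n_{\la})$. This gives
\[
\IE\left(f\Big(R+\frac{2e_{\la}}{s_{\la}}\Big)-f\Big(R-\frac{2e_{\la}}{s_{\la}}\Big)\right)=\IE\left(f(R)\left(e^{2D+O(1/n_{\la})}-e^{-2D+O(1/n_{\la})}\right)\right).
\]
The last bracket equals $4D+O(|D|^{3})+O(1/n_{\la})$. We multiply by $s_{\la}/4$ and use $s_{\la}|D|^{3}=O((s_{\la}D)^{2}/n_{\la})$ to obtain
\begin{equation}\label{eq:stein}
\IE\,\partial_{\la}f(R)=\IE\left(f(R)\,s_{\la}D\right)+O\Big(\frac{1}{n_{\la}}\IE\left(|f(R)|(s_{\la}D)^{2}\right)\Big)+o(1).
\end{equation}
By (\ref{eq:field}) and the Taylor expansion of $\theta$, on the support of $f$,
\[
s_{\la}D=R_{\la}+\frac{g_{\la}}{3}\left(R_{\la}^{3}-R_{\la}\right)+(LR)_{\la}+O\left(g_{\la}m_{\la}^{2}\right).
\]
The Cauchy-Schwarz inequality, Lemma \ref{lem:energy}, and (\ref{eq:rowsum}) give
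\[
\IE(LR)_{\la}^{2}\leq\Big(\sum_{\nu\neq\la}K_{\la\nu}\Big)\sum_{\nu\neq\la}K_{\la\nu}\,\IE(R_{\la}-R_{\nu})^{2}=O\left(n_{\la}m_{\la}^{2}\right).
\]
So the error term in (\ref{eq:stein}) is $O(1/n_{\la}+m_{\la}^{2})=o(1)$.

Now we sum (\ref{eq:stein}) over $\la\in A$. The terms of $\sum_{\la\in A}(LR)_{\la}$ that belong to pairs inside $A$ cancel, and the remaining effective couplings have finite limits. In the limit, we obtain
\[
\IE\,\partial_{A}\varphi(T)=\IE\left(\varphi(T)\,\partial_{A}U(T)\right)
\]
for all smooth $\varphi$ with compact support, where $\partial_{A}$ is the derivative in $t_{A}$. Replacing $\varphi$ by $\varphi e^{U}$ gives $\int\partial_{A}\varphi\,\textup{d}\pi=0$. Hence $\pi$ is invariant under translations of $t_{A}$. This proves the convergence.

\subsubsection{All parameters occur}\label{sec:converse}

Prescribe sequences $m_{\la}\in(0,1)$ and $K_{\la\nu}=K_{\nu\la}\geq0$, $\la\neq\nu$, such that
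\begin{equation}\label{eq:prescribe}
m_{\la}\to0\qquad\text{and}\qquad1+\sum_{\nu\neq\la}K_{\la\nu}=o\left(n_{\la}m_{\la}^{2}\right).
\end{equation}
Define $K_{\la\la}$ by (\ref{eq:rowsum}), and set $J_{\la\nu}:=K_{\la\nu}/(\sqrt{n_{\la}n_{\nu}}\,m_{\la}m_{\nu})$. Then $m$ solves (\ref{eq:MF}). By (\ref{eq:prescribe}), $J$ tends to the identity matrix, so it is eventually positive definite with non-negative entries.

Given $(\bar{g},\bar{K})$, let all groups have size $N\to\infty$. Choose $g_{\la}\in[N^{-1/4},N^{1/4}]$ and $K_{\la\nu}\in[0,N^{1/4}]$ with the required limits, and set $m_{\la}:=(g_{\la}/N)^{1/4}$. Then $Nm_{\la}^{2}\geq N^{3/8}$, and (\ref{eq:prescribe}) holds. This completes the proof of Theorem \ref{thm:limit}.

\subsection{Proof of Theorem \ref{thm:speeds}}

In this subsection, constants depend only on $J$. Set $x_{\la}:=\sqrt{n_{\la}}\,m_{\la}$. By (\ref{eq:s_lower}), $1/2\leq x_{\la}<\sqrt{n_{\la}}$. Since $K_{\la\nu}=J_{\la\nu}x_{\la}x_{\nu}\geq J_{\la\nu}/4$, we have $W_{\la\nu}\asymp1$ within each connected component. The statement on correlations thus follows from Theorem \ref{thm:corr}. By Theorem \ref{thm:margins}, it remains to show
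\begin{equation}\label{eq:goal}
x_{\la}\asymp1+c_{\la}^{1/4}+c_{\la}^{1/3}p_{\la}^{1/6}.
\end{equation}

With $\psi_{\la}:=\sqrt{n_{\la}}\,(\theta(m_{\la})-m_{\la})$, the system (\ref{eq:MF}) becomes
\begin{equation}\label{eq:MFx}
x_{\la}+\psi_{\la}=(Jx)_{\la}+1/x_{\la}.
\end{equation}
We always have $\psi_{\la}\geq x_{\la}^{3}/(3n_{\la})$, and $\psi_{\la}\leq x_{\la}^{3}/n_{\la}$ if $m_{\la}\leq1/2$.

Let $\partial A$ be the set of groups outside $A$ that have a neighbour in $A$. For connected $A$, the Perron-Frobenius theorem provides an eigenvector $v$ of $J_{A}$ with positive entries and eigenvalue $\rho(A)$. It also gives $\rho(A')<\rho(A)$ for all non-empty $A'\subsetneq A$. We multiply (\ref{eq:MFx}) by $v$ and sum over $A$:
\begin{equation}\label{eq:perron}
\sum_{\nu\in A}v_{\nu}\psi_{\nu}=\sum_{\nu\in A}v_{\nu}\Big((\rho(A)-1)x_{\nu}+\frac{1}{x_{\nu}}+\sum_{\kappa\in\partial A}J_{\nu\kappa}x_{\kappa}\Big).
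\end{equation}

\subsubsection{Lower bound}

Let $A$ be connected with $\rho(A)\geq1$, and set $N:=\min_{\nu\in A}n_{\nu}$. We claim that, for all $\nu\in A$ and $\kappa\in\partial A$,
\begin{equation}\label{eq:three}
x_{\nu}\gtrsim N^{1/4},\qquad x_{\nu}\gtrsim\min\left\{ \sqrt{N},(Nx_{\kappa})^{1/3}\right\} ,\qquad x_{\nu}\gtrsim\sqrt{N}\ \text{ if }\rho(A)>1.
\end{equation}
For neighbours $\nu$ and $\nu'$, (\ref{eq:MF}) gives $m_{\nu}\geq\tanh(J_{\nu\nu'}x_{\nu'}/\sqrt{n_{\nu}})$, and so $x_{\nu}\gtrsim\min\{\sqrt{n_{\nu}},x_{\nu'}\}$. Let $\xi:=\max_{\nu\in A}x_{\nu}$. Following paths in $A$, we find $x_{\nu}\gtrsim\min\{\sqrt{N},\xi\}$ for all $\nu\in A$. If $\xi\geq\sqrt{N}/2$, this proves (\ref{eq:three}). Otherwise, $m_{\nu}\leq1/2$ throughout $A$, and (\ref{eq:perron}) yields
\[
\frac{\xi^{3}}{N}\gtrsim(\rho(A)-1)\,\xi+\frac{1}{\xi}+\sum_{\kappa\in\partial A}x_{\kappa},
\]
which again implies (\ref{eq:three}).

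Applying (\ref{eq:three}) to sets attaining $c_{\la}$ and $p_{\la}$ gives $x_{\la}\gtrsim1+c_{\la}^{1/4}+\sqrt{p_{\la}}$. This is the lower bound in (\ref{eq:goal}), unless $0<p_{\la}<c_{\la}$. In that case, let $A$ attain $c_{\la}$ and let $A'$ attain $p_{\la}$. The set $A\cup A'$ is connected, its smallest group has size $p_{\la}$, and $\rho(A\cup A')>1$. It is strictly larger than $A$, so it contains some $\kappa\in\partial A$. The third bound in (\ref{eq:three}), applied to $A\cup A'$, gives $x_{\kappa}\gtrsim\sqrt{p_{\la}}$. The second bound, applied to $A$, then gives $x_{\la}\gtrsim c_{\la}^{1/3}p_{\la}^{1/6}$.

\subsubsection{Upper bound}

Let $E$ be any non-empty set of groups with $\rho(E)<1$. The matrix $(I-J_{E})^{-1}=\sum_{j\geq0}J_{E}^{j}$ has non-negative entries. So (\ref{eq:MFx}), together with $\psi_{\nu}\geq0$ and $1/x_{\nu}\leq2$, implies
\begin{equation}\label{eq:subcritical}
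\max_{\nu\in E}x_{\nu}\lesssim1+\sum_{\kappa\in\partial E}x_{\kappa}.
\end{equation}

Write $p:=p_{\la}$ and $c:=c_{\la}$, and note that $\sqrt{p}\leq c^{1/3}p^{1/6}$. If $p=n_{\la}$, then $x_{\la}<\sqrt{p}$, and we are done. Otherwise, let $A$ be the connected component of $\la$ among the groups of size greater than $p$. By the definition of $p$, we have $\rho(A)\leq1$. Every $\kappa\in\partial A$ has $x_{\kappa}<\sqrt{n_{\kappa}}\leq\sqrt{p}$.

If $\rho(A)<1$, then (\ref{eq:subcritical}) gives $x_{\la}\lesssim1+\sqrt{p}$. If $\rho(A)=1$, let $\nu_{0}$ be a smallest group in $A$, and set $N:=n_{\nu_{0}}\leq c$. By (\ref{eq:perron}) and the first bound in (\ref{eq:three}),
\[
x_{\nu_{0}}^{3}/N\lesssim N^{-1/4}+\sqrt{p},\qquad\text{so}\qquad x_{\nu_{0}}\lesssim c^{1/4}+c^{1/3}p^{1/6}.
\]
If $\la\neq\nu_{0}$, we apply (\ref{eq:subcritical}) to $E:=A\setminus\{\nu_{0}\}$ and obtain $x_{\la}\lesssim1+x_{\nu_{0}}+\sqrt{p}$. This proves (\ref{eq:goal}).

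\subsection{Proof of Corollary \ref{cor:speeds}}

In statement 1, each of $c_{\la}$ and $p_{\la}$ is zero, positive and bounded, or of order $n$. If $c_{\la}$ is bounded, Theorem \ref{thm:speeds} gives $\alpha_{\la}=1/2$. If $c_{\la}\asymp n$, the three cases for $p_{\la}$ give $1/4$, $1/6$, and $0$, respectively.

The hypothesis of statement 2 forces $p_{\la}>0$. Then the connected component $A$ of $\la$ has $\rho(A)>1$. Its smallest group $\nu$ has $p_{\nu}=c_{\nu}=n_{\nu}$, and hence $m_{\nu}\asymp1$.

In statement 3, the smallest group likewise has $m_{\nu}\asymp1$, so $\sum_{\la}g_{\la}\to\infty$. Every $p_{\la}$ tends to infinity, so $K_{\la\nu}=J_{\la\nu}x_{\la}x_{\nu}\to\infty$ for all neighbours. Along any subsequence on which the parameters converge, there is thus a single cluster $A$, and $G_{A}=\infty$. Theorem \ref{thm:limit} gives the claim.

\section{Examples of Curie-Weiss Voting Models}\label{sec:examples}

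We first check that the classical regimes are recovered.

\begin{example}
Let $M=1$ and $J=\beta$, so that $\theta(m)=\beta m+1/(nm)$. For $\beta<1$, we have $nm^{2}\to1/(1-\beta)$ and $g\to0$, and $R$ is asymptotically standard normal. For $\beta=1$, we have $g\to3$ and $U(t)=t^{4}/4+1/4$. This is the known limiting density of $S_{1}/n^{3/4}$, proportional to $\exp(-x^{4}/12)$. For $\beta>1$, we have $g\to\infty$, and the limit has two atoms.
\end{example}

The next model has a fixed positive definite coupling matrix, and its large groups have margins in the empirical range.

\begin{example}\label{exa:elite}
Let groups $1,\ldots,M-1$ be constituencies with $J_{\la\la}=1$ and no direct coupling to each other. Let group $M$ be an elite of $k$ voters, with $k\leq n_{\la}$ for all $\la$. Assume $J_{\la M}>0$ for all $\la<M$ and $J_{MM}>\sum_{\la<M}J_{\la M}^{2}$. Then $J$ is positive definite. Each constituency has $c_{\la}=n_{\la}$ and $p_{\la}=k$, so
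\[
\IE\left(\frac{|S_{\la}|}{n_{\la}}\right)\asymp\left(\frac{k}{n_{\la}}\right)^{1/6},\qquad\la<M.
\]
This holds uniformly in the sizes. The exponent $1/6$ therefore also appears when constituencies of different sizes are compared within one model, which is the kind of comparison made with election data.

Suppose that $k\to\infty$ and $k=o(n_{\la})$ for all $\la<M$. Equation (\ref{eq:MF}) for the elite gives $m_{M}\to1$. For a constituency, it then gives $m_{\la}^{3}/3=(1+o(1))J_{\la M}\sqrt{k/n_{\la}}$. By Corollary \ref{cor:speeds},
\[
\left(\frac{S_{\la}}{k^{1/6}n_{\la}^{5/6}}\right)_{\la<M}\xrightarrow{\ \textup{d}\ }\chi\left((3J_{\la M})^{1/3}\right)_{\la<M},
\]
where $\chi$ is a fair random sign. The exponent has a simple origin. The elite exerts a field of order $\sqrt{k/n_{\la}}$, and a critical Curie-Weiss group responds to a field with its cube root.

Other exponents need no critical tuning. Take $M=2$ and $J$ positive definite with $J_{11}<1<J_{22}$ and $J_{12}>0$. If $n_{2}\leq n_{1}$, then $c_{1}=p_{1}=n_{2}$, and the first group has a per capita margin of order $\sqrt{n_{2}/n_{1}}$. The choice $n_{2}\asymp n_{1}^{1-2\alpha}$ gives any exponent $\alpha\in(0,1/2)$.
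\end{example}

If $J$ may depend on the population, no group needs to stay polarised.

\begin{example}
The example closing Section 4 of \cite{Toth} is a de Finetti voting model in which $(S_{\la}/n_{\la}^{1-\alpha_{\la}})_{\la}$ converges to a prescribed symmetric measure $\mu$ on $\{-1,1\}^{M}$. Here $0.1\leq\alpha_{\la}\leq0.2$, and all groups grow. A sequence of ferromagnetic CWMs with these $M$ groups can have this limit if and only if $\mu$ is an Ising measure without external field and with couplings in $[0,\infty]$. An infinite coupling means that the two signs agree.

For sufficiency, prescribe $m_{\la}:=n_{\la}^{-\alpha_{\la}}$ in Section \ref{sec:converse}, and let $K_{\la\nu}$ tend to the given couplings slowly enough for (\ref{eq:prescribe}) to hold. Then all $g_{\la}\to\infty$. For necessity, pass to a subsequence to which Theorem \ref{thm:limit} applies. The limit of $|R_{\la}|$ has no atom at $0$, and $|S_{\la}|/n_{\la}^{1-\alpha_{\la}}\to1$ in probability. So the limit of $|R_{\la}|$ is a positive constant. By Definition \ref{def:limit}, every cluster then has $G_{A}=\infty$, the constant is $1$, and $\mu=\mu_{\bar{g},\bar{K}}$.
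\end{example}

Finally, we show that the dependence on $M$ in Theorem \ref{thm:margins} has the right order.

\begin{example}\label{exa:sharp}
Let $M\geq2$ and $\beta:=1-1/M$. Let all entries of $J$ equal $\beta/M$, and let all groups have size $N\to\infty$. All $m_{\la}$ solve $\theta(m)=\beta m+1/(Nm)$, so $Nm_{\la}^{2}\to M$, $g_{\la}\to0$, and $K_{\la\nu}\to\beta$. By Theorem \ref{thm:limit}, $R$ is asymptotically normal. The inverse of the limiting covariance matrix has the eigenvalue $1$ on the constant vectors and $1+\beta M=M$ on their orthogonal complement. Hence
\[
\IE R_{\la}^{2}\longrightarrow\frac{1}{M}+\Big(1-\frac{1}{M}\Big)\frac{1}{M}<\frac{2}{M},
\]
and $\IE(|S_{\la}|/n_{\la})\leq\sqrt{2/M}\,m_{\la}$ for large $N$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

In a ferromagnetic CWM, the speeds of correlation decay can be read off from equation (\ref{eq:MF}).
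\begin{itemize}
\item For arbitrary couplings and group sizes, its solution gives the margins and the pair correlations up to factors depending only on the number of groups.
\item For a fixed number of growing groups, the parameters $g_{\la}$ and $K_{\la\nu}$ computed from this solution determine the limiting distribution.
\item For a fixed coupling matrix, the order of each margin is determined by the size of the group and the two scales $c_{\la}$ and $p_{\la}$. Exponents below $1/4$ require a polarised group, but this group can be a vanishing fraction of the population.
\end{itemize}
The proofs use the non-negativity of the couplings throughout, and we make no claim about models with antagonistic groups.

\end{document}
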